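# Variance Refunding Bagging: Minimax Aggregation for Bounded Losses by Reweighting Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample variance penalization improves on empirical risk minimization, but a direct implementation enumerates the hypothesis class. This paper studies what can be achieved when a class of $M$ hypotheses is accessible only through an exact minimizer of the weighted training loss. For every bounded continuous loss on compact spaces, we identify the minimax excess risk through a modulus $\omega$ of the Bayes risk. With $n$ examples and $t=(\ln M)/n$, it lies between $c\,\omega(t)$ and $C(\omega(t)+t)$, for absolute constants $c$ and $C$. Two calls to the minimizer attain the upper bound in expectation. For bounded exp-concave losses, including the exponential loss on a bounded range, the algorithm just averages the minimizers on two halves of the sample. Its expected excess risk is $O(t)$, whatever the variance. Further calls attain the optimal rate with high probability. For the squared loss, we prove a tight trade-off between calls and confidence in a polynomial range of parameters. Finally, for the hinge loss and $C\ln n\le\ln M\le n$, no number of calls beats the order $\sqrt t$, even when the best hypothesis has zero variance and enumeration achieves $O(t)$.

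## 1 Introduction

Empirical risk minimization (ERM) over $M$ hypotheses has worst-case excess risk of order $\sqrt{(\ln M)/n}$. This is so even for the squared loss, because a finite class is not convex [11, 13]. Two remedies are known. Sample variance penalization [17] attains the order $(\ln M)/n$ when the loss of the best hypothesis has small variance. Aggregation procedures [2, 3, 11, 13, 14, 22] attain it when the loss function is curved. Both replace ERM by a different computation over the class, which in general means visiting every hypothesis.

Shivaswamy and Jebara met this difficulty in boosting. Their first variance penalizing algorithm [20] enumerates the base class. Their second, VadaBoost [21], only hands weighted examples to an existing learner. A variance penalty is also close to a worst-case reweighting of the sample [7]. These results raise a general question: how much of the statistical benefit of enumeration can be recovered by reweighting?

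This paper shows that curvature of the loss is the deciding factor. Four results are proved.

- **Two calls suffice in expectation.** A learner overfits by an amount governed by the variance of its own output. Merging two independent outputs lowers the risk by a multiple of that same variance. For the exponential and squared losses on a bounded range, the average of two ERMs therefore has expected excess risk $O((\ln M)/n)$ (Theorem 3).
- **This is minimax for every bounded continuous loss.** The optimal rate is given by one explicit modulus, in expectation and with high probability (Corollary 6 and Theorem 7).
- **Confidence has a price in calls.** For the squared loss, with $K$ calls and failure probability $\delta$, the optimal excess risk has order
$$\frac1n\left(\ln M+\ln\frac1\delta+\frac{\ln M\,\ln(1/\delta)}{\ln K}\right)$$
in the parameter range of Theorem 10.
- **Small variance cannot replace curvature.** For the hinge loss and classes of at least polynomial size, no reweighting scheme has the guarantee of sample variance penalization (Theorem 9).

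The closest earlier work is that of Audibert. In [3], he bounds the aggregation rate for general losses through a variance function and matches the bounds for particular losses. His procedures maintain a weight for each hypothesis. The star algorithm [2, 15], the procedure of [13], Q-aggregation [14] and the midpoint estimator [12] are optimal with high probability for strongly convex losses. They exploit the gain from averaging distant hypotheses, as we do, but they find those hypotheses by optimizing a new objective over the class. Averaging to remove instability is the idea of bagging [5], and votes of a few independent ERMs are optimal in realizable classification [1, 19]. To our knowledge, neither a characterization for all bounded continuous losses nor the optimality of plain ERM calls for aggregation was known.

Throughout, the actions $\mathcal A$ and the labels $\mathcal Y$ are compact metric spaces, and the loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous. A prediction may be a distribution on $\mathcal A$, in which case it incurs the mean loss. If $\mathcal A$ and the loss are convex, such a prediction can be replaced by its mean.

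The examples $(X_i,Y_i)_{i=1}^n$, with $n\ge2$, are drawn *iid* from $P$. The class $\mathcal F$ contains at most $M\ge 2$ functions $\mathcal X\to\mathcal A$, unless stated otherwise. We write $\ell_f(x,y)=\ell(f(x),y)$ and $R(f)=P\ell_f$. A minimizer of $R$ over $\mathcal F$ is denoted by $f^*$, and $\mathcal E(g)=R(g)-R(f^*)$ is the excess risk of a predictor $g$. The average over a set $T$ of examples is $P_T$. We put
$$d=\ln M,\qquad L=\ln(1/\delta),\qquad m=\lfloor n/2\rfloor,$$
and let $S_1,S_2$ be the first $m$ and the next $m$ examples. The letters $c,C$ denote positive absolute constants.

A *call* submits a probability vector $w$ on the sample. It returns a minimizer of $\sum_i w_i\ell_f(X_i,Y_i)$ over $\mathcal F$, with ties broken by a fixed order. The call with uniform weights on $T$ is written $\mathrm{ERM}(T)$. A *reweighting learner* knows $\ell$ and $M$ and sees the sample, but it accesses $\mathcal F$ only through calls. It may choose calls adaptively and at random, inspect the returned hypotheses in full, and output any predictor.

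---

**Algorithm 1** PairBag  Require: the sample and a merge $\circ$

---

$f_1\leftarrow\mathrm{ERM}(S_1)$; $\;f_2\leftarrow\mathrm{ERM}(S_2)$

**return** $x\mapsto f_1(x)\circ f_2(x)$

---

**Algorithm 2** BlockBag  Require: the sample, a $(\lambda,\kappa)$-merge $\circ$, $\delta$, and an integer $1\le k\le L$

---

$f_1\leftarrow\mathrm{ERM}(S_1)$; $\;r\leftarrow\lceil 400L/k\rceil$; $\;b\leftarrow\lfloor m/(rk)\rfloor$

**if** $b=0$ **then return** $f_1$

Form $r$ disjoint groups in $S_2$, each made of $k$ disjoint blocks of $b$ examples.

$\mathcal C\leftarrow\{\mathrm{ERM}(T): T\text{ is a nonempty union of blocks from one group}\}$

$\hat f\leftarrow\arg\min_{f\in\mathcal C}P_{S_2}\big[(\ell_f-\ell_{f_1})-\lambda(\ell_f-\ell_{f_1})^2\big]$

**return** $x\mapsto f_1(x)\circ\hat f(x)$

---

## 2 Algorithms

We first recall the guarantee that enumeration provides. Sample variance penalization minimizes the empirical risk plus a multiple of the empirical standard deviation of the loss.

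**Theorem 1** (Maurer and Pontil [17]) *With a suitable multiple, depending on $M$, $n$ and $\delta$, its output $f$ satisfies, with probability at least $1-\delta$,*
$$\mathcal E(f)\le C\sqrt{\frac{\mathbf V[\ell_{f^*}]\,(d+L)}{n}}+C\,\frac{d+L}{n}.\tag{1}$$

Our algorithms put no penalty on the variance. They recover it by combining two predictions. For $0<\lambda\le1$ and $\kappa\ge0$, a *$(\lambda,\kappa)$-merge* is a measurable rule that maps actions $a,a'$ to a prediction $a\circ a'$ with
$$\ell(a\circ a',y)\le\frac{\ell(a,y)+\ell(a',y)}2-\lambda\big(\ell(a,y)-\ell(a',y)\big)^2+\kappa\qquad\text{for all }y.\tag{2}$$

Consider the normalized exponential loss $\ell(a,y)=e^{-ya-B}$, with $|a|\le B$ and $y=\pm1$. If $a$ and $a'$ have losses $u$ and $v$, their midpoint has loss
$$\sqrt{uv}=\frac{u+v}2-\frac{(\sqrt u-\sqrt v)^2}2\le\frac{u+v}2-\frac{(u-v)^2}8 .$$
So averaging is a $(1/8,0)$-merge.

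For a general loss, the available merges depend on the Bayes risk $H(p)=\min_a\mathbf E_{y\sim p}\,\ell(a,y)$, which is concave in $p$. Take a distribution $p$ on $\mathcal Y$ and a function $u:\mathcal Y\to[-1,1]$ with $\mathbf E_pu=0$. Then $p^\pm=(1\pm u)p$ are also distributions. Define
$$J(p,u)=H(p)-\frac{H(p^+)+H(p^-)}2,\qquad\omega(t)=\sup_{p,u}\;J(p,u)\,\min\Big\{1,\frac t{\mathbf E_pu^2}\Big\}.\tag{3}$$

Here $J$ is the value of knowing which of $p^+$ and $p^-$ generates the label, and $\mathbf E_pu^2$ measures how easily the two are told apart. Moduli of this kind go back to [6], and curvature of the Bayes risk is known to govern mixability [8]. The function $\omega$ is nondecreasing, and
$$\omega(\alpha t)\ge\alpha\,\omega(t)\qquad\text{for }0<\alpha\le1.\tag{4}$$

PairBag (Algorithm 1) merges two independent ERMs. BlockBag (Algorithm 2) chooses the second hypothesis from a list, favoring low loss and a large distance from the first. This selection step follows the midpoint estimator [12]. The point of the algorithm is that its list can stand in for the whole class. Both algorithms use only uniform weights on subsets of the sample.

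## 3 Derivation of PairBag and BlockBag

We use a standard form of Bernstein's inequality.

**Lemma 2** *Fix $N$ functions $U_j$ with values in $[-1,1]$, a set $T$ of sample indices, and $0<\beta\le1$. Let $W=\max_j\big[(P-P_T)U_j-\beta PU_j^2\big]$. Then*
$$\mathbf EW\le\frac{\ln N}{\beta|T|},\qquad\Pr\Big[W>\frac{\ln(N/\delta)}{\beta|T|}\Big]\le\delta.$$

**Proof** Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, we have $Pe^{-\beta U_j}\le\exp(-\beta PU_j+\beta^2PU_j^2)$. By independence, $\mathbf Ee^{\beta|T|W}\le N$. Jensen's and Markov's inequalities give the two claims. ∎

The analysis of PairBag does not need the base learner to be an exact minimizer. It compares the test risk of the merged predictor with the training risk of the base learner.

**Theorem 3** *Let $f_1,f_2$ be the outputs of one base learner, run independently on $S_1$ and $S_2$. Suppose that its outputs lie in a countable class $\mathcal F$. For any $(\lambda,\kappa)$-merge,*
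$$\mathbf ER(f_1\circ f_2)\le\mathbf EP_{S_1}\ell_{f_1}+\kappa+\sup_{g\in\mathcal F}\mathbf E\sup_{f\in\mathcal F}\Big[(P-P_{S_1})(\ell_f-\ell_g)-\lambda P(\ell_f-\ell_g)^2\Big].\tag{5}$$
*In particular, if $|\mathcal F|\le M$, then PairBag satisfies $\mathbf E\,\mathcal E(f_1\circ f_2)\le\kappa+d/(\lambda m)$.*

**Proof** The hypotheses $f_1$ and $f_2$ have the same distribution, so (2) gives
$$\mathbf ER(f_1\circ f_2)\le\mathbf ER(f_1)-\lambda\,\mathbf EP(\ell_{f_1}-\ell_{f_2})^2+\kappa.$$
Since $f_2$ is independent of $S_1$, we have $\mathbf E(P-P_{S_1})\ell_{f_2}=0$. Therefore
$$\mathbf ER(f_1)=\mathbf EP_{S_1}\ell_{f_1}+\mathbf E(P-P_{S_1})(\ell_{f_1}-\ell_{f_2}).$$
Substitute this, condition on $f_2=g$, and bound $f_1$ by the supremum over $f$. This proves (5). For ERM, $\mathbf EP_{S_1}\ell_{f_1}\le\mathbf EP_{S_1}\ell_{f^*}=R(f^*)$, and Lemma 2 bounds the last term of (5) by $d/(\lambda m)$. ∎

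The usual analysis centers the empirical process at $f^*$. It must then control the distance from $f_1$ to $f^*$, which can be large in a non-convex class. Centering at $f_2$ leaves only a distance that the merge refunds. The last term of (5) is an offset complexity of the kind studied in [15]. For the exponential loss and even $n$, the expected excess risk is at most $16(\ln M)/n$.

We next construct a merge for every loss.

**Lemma 4** *For every $t>0$ there is a $(\lambda,\kappa)$-merge with*
$$\lambda=\frac{t}{32\,(t+\omega(t))},\qquad\kappa=\frac{\omega(t)}2.$$

**Proof** Fix $a,a'$. Put $\Delta=\ell(a,\cdot)-\ell(a',\cdot)$ and $\bar\ell=(\ell(a,\cdot)+\ell(a',\cdot))/2$. For a label distribution $p$, let $\mu$ and $v$ be the mean and variance of $\Delta$, and let $G=\mathbf E_p\bar\ell-H(p)$. We bound $G$ from below in two ways.

Playing the better of $a$ and $a'$ shows that $G\ge|\mu|/2\ge\mu^2/2$.

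Next, let $\tau=8\lambda\le1/4$ and $u=\tau(\Delta-\mu)$. Then $|u|\le1$, $\mathbf E_pu=0$ and $\mathbf E_pu^2=\tau^2v$. Playing $a'$ against $p^+$ and $a$ against $p^-$ gives
$$\frac{H(p^+)+H(p^-)}2\le\mathbf E_p\bar\ell-\frac{\mathbf E_p[u\Delta]}2=\mathbf E_p\bar\ell-\frac{\tau v}2.$$
Hence $J(p,u)\ge\tau v/2-G$. On the other hand, (3) and the choice of $\tau$ give
$$J(p,u)\le\omega(t)\Big(1+\frac{\tau^2v}t\Big)\le\omega(t)+\frac{\tau v}4.$$
So $G\ge\tau v/4-\omega(t)$.

Averaging the two bounds yields $G\ge\lambda(v+\mu^2)-\kappa$. In other words,
$$H(p)\le\mathbf E_p\big[\bar\ell-\lambda\Delta^2\big]+\kappa\qquad\text{for every }p.$$
Apply the minimax theorem to the continuous payoff $\ell(\cdot,y)-\bar\ell(y)+\lambda\Delta(y)^2$ on $\mathcal A\times\mathcal Y$. It provides a distribution on $\mathcal A$ that satisfies (2) for all $y$. The measurable maximum theorem lets us choose it measurably in $(a,a')$. ∎

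An excess risk can be negative, so a bound in expectation does not give a bound with high probability. Indeed, both calls of PairBag may return the same inferior hypothesis with constant probability. BlockBag guards against this.

**Theorem 5** *Let $1\le k\le L$ be an integer and let $t=(dL/k+L)/n$. BlockBag makes at most $401\,L\,2^k$ calls. With probability at least $1-\delta$, its excess risk is at most $\kappa+Ct/\lambda$.*

**Proof** We have $400L\le rk\le401L$, which gives the number of calls. If $b=0$, then $t\ge c$ and the claim is trivial. Otherwise $1/b\le802L/m$. Write
$$U_f=\ell_f-\ell_{f_1},\qquad V_f=PU_f^2,\qquad\beta=\lambda/5.$$

*Step 1: the list contains a useful hypothesis.* Condition on $S_1$, so that the functions $U_f$ are fixed. Call a block $B$ *good* if $(P_B-P)U_{f^*}\le2/b$.

Feige's inequality [9] concerns a sum of independent nonnegative variables, each with mean at most one. It states that the sum is less than its expectation plus one with probability at least $1/13$. Applied to $(1+U_{f^*})/2$, it shows that each block is good with probability at least $1/13$.

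Say that a group *succeeds* if it has at least $k/26$ good blocks and, for all $f\in\mathcal F$ and all nonempty unions $T$ of its blocks,
$$(P-P_T)U_f\le\beta V_f+\frac{d+7k}{\beta|T|}.\tag{6}$$
By Chernoff's bound and Lemma 2, a group fails with probability at most
$$e^{-k/104}+2^ke^{-7k}\le\big(e^{-1/104}+e^{-6}\big)^k\le e^{-k/200}.$$
The groups are independent, so all of them fail with probability at most $e^{-2L}\le\delta/2$.

Let $T$ be the union of the good blocks of a successful group, and let $f=\mathrm{ERM}(T)\in\mathcal C$. Then $|T|\ge kb/26$ and $P_TU_f\le P_TU_{f^*}\le PU_{f^*}+2/b$. Together with (6), this gives
$$R(f)-\beta V_f\le R(f^*)+\frac2b+\frac{26(d+7k)}{\beta kb}\le R(f^*)+\frac{Ct}\lambda.\tag{7}$$

*Step 2: the output competes with this hypothesis.* Put $\eta=\ln(4M^2/\delta)/m\le Ct$. Apply Lemma 2 on $S_1$ to the at most $M^2$ differences of two loss functions. Since $f_1$ minimizes the loss on $S_1$, with probability at least $1-\delta/4$,
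$$0\le PU_g+\beta V_g+\eta/\beta\qquad\text{for all }g\in\mathcal F.\tag{8}$$

Let $\mathrm{score}(g)=P_{S_2}(U_g-\lambda U_g^2)$. Conditionally on $S_1$, apply Lemma 2 on $S_2$ to the functions $\pm(U_g-\lambda U_g^2)/2$. There are at most $2M\le M^2$ of them, and they are bounded in absolute value by $|U_g|$. With probability at least $1-\delta/4$,
$$\big|\mathrm{score}(g)-(PU_g-\lambda V_g)\big|\le2\beta V_g+2\eta/\beta\qquad\text{for all }g\in\mathcal F.\tag{9}$$

When (7), (8) and (9) all hold, we have
$$\begin{aligned}
2\big[R(f_1\circ\hat f)-R(f_1)-\kappa\big]&\le PU_{\hat f}-2\lambda V_{\hat f}\\
&\le\mathrm{score}(\hat f)+2\eta/\beta\\
&\le PU_f-3\beta V_f+4\eta/\beta\\
&\le2(PU_f-\beta V_f)+5\eta/\beta.
\end{aligned}$$
The first line is (2) and the second is (9). The third uses $\mathrm{score}(\hat f)\le\mathrm{score}(f)$ and then (9). The fourth adds (8) with $g=f$. Thus $R(f_1\circ\hat f)\le R(f)-\beta V_f+\kappa+5\eta/(2\beta)$, and (7) completes the proof. ∎

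**Corollary 6** *For every loss as in Section 1, the following hold with the merge of Lemma 4.*

1. *With $t=d/n$, PairBag has expected excess risk at most $97\,(\omega(t)+t)$.*
2. *Let $\delta\le1/e$, $k=\lfloor L\rfloor$ and $t=(d+L)/n$. BlockBag makes $O(1/\delta)$ calls. With probability at least $1-\delta$, its excess risk is at most $C(\omega(t)+t)$.*

This follows by substituting $t/\lambda=32(t+\omega(t))$ into Theorems 3 and 5, and using $n\le3m$.

## 4 How good is the upper bound?

The next theorem applies to all learners, including those that know $\mathcal F$ and enumerate it. Its proof is the classical hypercube argument of Assouad, in a form close to that of [3].

**Theorem 7** *Let $\delta\le1/64$ and $d+L\le n$. For every loss as in Section 1 and every learner:*

1. *There are $\mathcal F$ and $P$ for which the expected excess risk is at least $c\,\omega(d/n)$.*
2. *There are $\mathcal F$ and $P$ for which the excess risk is at least $c\,\omega((d+L)/n)$ with probability greater than $\delta$.*

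*In both cases $|\mathcal F|\le M$, and $\mathcal F$ contains a Bayes optimal predictor.*

**Proof** Fix an integer $1\le q\le\log_2M$ and $t'>0$. Choose $(p,u)$ with $\pi J\ge\omega(t')/2$, where $J=J(p,u)$ and $\pi=\min\{1,t'/\mathbf E_pu^2\}$.

Let $\mathcal X=\{0,1,\dots,q\}$. The point $0$ has mass $1-\pi$ and a fixed label. Each other point $j$ has mass $\pi/q$ and label distribution $p^{\sigma_j}$, where $\sigma\in\{+,-\}^q$. Let $\mathcal F$ contain one Bayes optimal predictor for each $\sigma$. The excess risk is then a weighted sum of nonnegative regrets at the points.

For any prediction, the regrets under $p^+$ and $p^-$ add up to at least $2J$. Call $j$ *missed* if the learner's regret at $j$ is at least $J$. Every prediction is a miss for at least one value of $\sigma_j$.

Suppose that two sign vectors differ only at $j$. The Hellinger affinity between the corresponding laws of one example is
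$$1-\frac\pi q\,\mathbf E_p\big[1-\sqrt{1-u^2}\,\big]\ge1-\frac{t'}q.$$
The overlap $\int\min(dQ,dQ')$ of two laws is at least half their squared affinity. So, for uniform $\sigma$ and $t'\le q$, each $j$ is missed with probability at least $\frac14(1-t'/q)^{2n}$.

First take $q=\lfloor\log_2M\rfloor$ and $t'=q/(2n)\ge d/(4n)$. The expected fraction of missed points is at least $1/16$. For some $\sigma$, this fraction is therefore at least $1/32$ with probability at least $1/32$. On that event the excess risk is at least $\omega(t')/64$. By (4), this proves the first claim, and also the second when $d\ge L$.

If $d<L$, take $q=1$ and $t'=L/(8n)\le1/8$. For some $\sigma$, a miss has probability at least $\frac14e^{-4nt'}=\sqrt\delta/4>\delta$. It costs at least $\omega(t')/2$, and (4) applies again. ∎

Corollary 6 and Theorem 7 differ only by absolute constants and the additive term $t$. If $H$ is not affine, then $\omega(1)>0$, and (4) gives $t\le\omega(t)/\omega(1)$ for $t\le1$. The minimax rate for every such loss is thus $\omega$, and reweighting attains it. The proof also shows that, in the worst case over classes of size $M$, a misspecified class is no harder than a well-specified one.

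## 5 Two limitations of reweighting

In the worst case, enumeration offers no statistical advantage. We now exhibit two finer advantages that it does have. In both proofs, a good hypothesis is hidden among useless decoys, and some decoy fits each submitted weighting better.

For a probability vector $w\in\mathbf R^n$ and an integer $s\le n$, let $\mu_s(w)$ be the sum of its $s$ largest entries. Let $\sigma_s(w)$ be the Euclidean norm of the remaining entries. The following fact about random polytopes is known [10, 16], and we recall its short proof.

**Lemma 8** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $1\le s\le n$, and draw at least $ne^{C_0s}$ independent uniform vectors from $\{\pm1\}^n$. With probability at least $0.9$, for every probability vector $w$, one of the drawn vectors $\epsilon$ satisfies*
$$\langle w,\epsilon\rangle\ge c_0\big(\mu_s(w)+\sqrt s\,\sigma_s(w)\big).\tag{10}$$
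*More generally, if the number of vectors is multiplied by an integer $j$, the failure probability is at most $10^{-j}$.*

**Proof** For fixed $w$, Montgomery-Smith's inequality [18] states that (10) holds with probability at least $p=e^{-Cs}$ for a uniform $\epsilon$. Each condition (10) defines a halfspace, and halfspaces have VC dimension $n+1$. By the $\varepsilon$-net theorem [4], $O((n/p)\ln(2/p))$ independent draws hit every halfspace of measure at least $p$, with probability at least $0.9$. The last claim follows by considering $j$ independent batches. ∎

Both constructions use the same setup. The labels are $\pm1$, the actions are $[-1,1]$, and $C\ln n\le d\le n$ for a large enough $C$. Put $s=\lfloor d/(4C_0)\rfloor$, so that $cd\le s\le d/4$.

The input $X$ is uniform on $\{1,\dots,N\}$. We let $N\to\infty$ with all other parameters fixed, and $o(1)$ refers to this limit. The inputs in the sample are distinct with probability $1-o(1)$. We draw independent uniform sign functions $\xi$ and $e_1,\dots,e_{\lfloor\sqrt M\rfloor}$ on this domain. The labels will depend on $\xi$ but not on the $e_j$.

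Given a sample with distinct inputs, Lemma 8 applies to the vectors $(e_j(X_i)Y_i)_{i\le n}$. There are at least $n\lceil ne^{C_0s}\rceil$ of them, so its conclusion fails with probability at most $10^{-n}$.

### 5.1 Zero variance does not help

Consider a margin loss $\ell(a,y)=\phi(ya)$, where $\phi:[-1,1]\to[0,1]$ is continuous. When the label has mean $\theta$, the Bayes risk is
$$h(\theta)=\min_a\Big[\frac{1+\theta}2\phi(a)+\frac{1-\theta}2\phi(-a)\Big].$$
This function is even and concave. The loss is *calibrated* if $h(\theta)<h(0)$ for all $\theta>0$.

**Theorem 9** *Let $\phi$ be calibrated, and let $C\ln n\le d\le n$. For every reweighting learner, with any number of calls, there are $\mathcal F$ and $P$ with $|\mathcal F|\le M$ and $\mathbf V[\ell_{f^*}]=0$ for which the expected excess risk is at least*
$$\frac13\Big[h(0)-h\big(c\sqrt{d/n}\big)\Big]-10^{-n}.$$
*For the hinge loss $\phi(z)=(1-z)/2$, this is $\Omega(\sqrt{d/n})$.*

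**Proof** Let $\theta=c_0\sqrt{s/n}$, and let $a$ attain $h(\theta)$. Since $\theta>0$, we have $\phi(a)\le\phi(-a)$. Hence $\phi(a)\le h(\theta)<h(0)\le\phi(0)$. By continuity, some action $a^*$ has $\phi(a^*)=(h(0)+h(\theta))/2$.

Set $Y=\xi(X)$. Let $\mathcal F$ consist of the decoys $ae_j$ and the hypothesis $a^*\xi$. The loss of $a^*\xi$ is the constant $\phi(a^*)$. The risk of each decoy converges in probability to $(\phi(a)+\phi(-a))/2\ge h(0)$. So $f^*=a^*\xi$ with probability $1-o(1)$.

For every $w$, the Cauchy–Schwarz inequality gives
$$\mu_s(w)+\sqrt s\,\sigma_s(w)\ge\mu_s(w)+\sqrt{s/n}\,\big(1-\mu_s(w)\big)\ge\sqrt{s/n}.$$
On the event of Lemma 8, every $w$ therefore has some $e_j$ with $\sum_iw_ie_j(X_i)Y_i\ge\theta$. The weighted loss of $ae_j$ is then at most $h(\theta)<\phi(a^*)$, so no call returns $a^*\xi$.

Except with probability $10^{-n}+o(1)$, the learner thus behaves as it would on the class of decoys alone. In that run, its output is independent of the values of $\xi$ off the sample. Its expected risk there is at least $h(0)-o(1)$. Averaged over the construction, the expected excess risk is at least $(h(0)-h(\theta))/2-10^{-n}-o(1)$. For large $N$, some realization with $f^*=a^*\xi$ satisfies the claim.

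For the hinge loss, $h(0)-h(\theta)=\theta/2$. The term $10^{-n}$ is negligible because $C\ln n\le n$ forces $n$ to be large. ∎

On these instances, (1) gives excess risk $O((d+L)/n)$. So the guarantee of sample variance penalization cannot be obtained by reweighting for the hinge loss. For the exponential loss, Theorem 5 attains it, and does so without the variance term.

### 5.2 Confidence costs calls

BlockBag uses a number of calls that is polynomial in $1/\delta$ to reach the optimal rate. One might expect $O(\ln(1/\delta))$ calls to suffice. In general they do not.

**Theorem 10** *Let $\ell(a,y)=(a-y)^2/4$ on $[-1,1]\times\{\pm1\}$. Suppose that $\delta\le1/64$, $d\ge C\ln n$ and $n\ge d^2L\ln^2n$. For $K\ge2$, put*
$$t_K=\frac1n\Big(d+L+\frac{dL}{\ln K}\Big).$$
*For every reweighting learner that makes at most $K$ calls, there are $\mathcal F$ and $P$ with $|\mathcal F|\le M$ for which its excess risk is at least $c\,t_K$ with probability greater than $\delta$. If $K\ge(401L)^2$, then BlockBag attains $C\,t_K$ with probability at least $1-\delta$, using at most $K$ calls.*

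**Proof** The midpoint of $a$ and $a'$ lowers the average loss by $(a-a')^2/16$, and the two losses differ by at most $|a-a'|$. So averaging is a $(1/16,0)$-merge. The upper bound is Theorem 5 with $k=\min\{\lfloor L\rfloor,\lfloor\frac12\log_2K\rfloor\}$.

For the lower bound, $\omega(1)>0$, so Theorem 7 and (4) supply the term $(d+L)/n$. Set
$$\alpha=\sqrt{\frac L{12n}},\qquad\rho=\frac{c_0^2s\,\alpha}{4\ln(2K)}.$$
Then $\rho\alpha$ has order $dL/(n\ln K)$, and it remains to force excess risk $\rho\alpha/4$. We may assume $\rho\alpha>n^{-2}$, since otherwise $(d+L)/n$ dominates. The condition on $n$ gives $\rho\le1/(8\ln(2n))$ and $\rho/2+\alpha\le1/2$.

*The instance.* Let $Y=\xi(X)\nu$, where $\nu\in\{\pm1\}$ is independent noise with mean $\rho/2+\alpha$. The class contains $\rho\xi$ and two kinds of decoys:

- The *dense* decoys are $(i/n)e_j$, for all $j$ and $0\le i\le n$.
- The *sparse* decoys are $\lfloor M/3\rfloor$ independent random functions. Their values are independent, equal to $+1$ and to $-1$ with probability $1/(2n)$ each, and zero otherwise.

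The class has at most $M$ members. A call maximizes
$$\mathrm{gain}_w(f)=\sum_iw_i\big(2f(X_i)Y_i-f(X_i)^2\big).$$

*The decoys have large gain.* Condition on a sample with distinct inputs, and let $q=\lceil s/\ln(2n)\rceil$. Fix a set of $q$ examples. A sparse decoy equals the label on these examples, and zero on all the others, with probability at least
$$(2n)^{-q}(1-1/n)^n\ge M^{-1/4}/(8n).$$
There are at most $n^q\le M$ such sets. Since $d\ge C\ln n$, a union bound shows that every set has such a decoy, with probability at least $0.9$.

With probability at least $0.8$, this event and the event of Lemma 8 both hold. Assume that they do. For a given $w$, write $\mu=\mu_s(w)$ and $\sigma=\sigma_s(w)$.

The sparse decoy for the $q$ heaviest examples has gain at least $\mu/\ln(2n)$. By (10), some $e_j$ has weighted correlation at least $z=c_0\sqrt s\,\sigma$ with the labels, so $z\le1$. Choosing $i/n$ nearest to $z$ gives a dense decoy with gain at least $z^2-n^{-2}$. Averaging the two bounds, for every $w$ the best decoy has gain at least
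$$\frac{\mu}{2\ln(2n)}+\frac{c_0^2s\sigma^2}2-\frac1{2n^2}.\tag{11}$$

*The good hypothesis can stay hidden.* Run the learner on the decoys alone, and let $w^1,\dots,w^K$ be its calls. The inputs are distinct and $\xi$ is uniform, so the labels are independent of the noise vector $(\nu_i)_{i\le n}$. The whole run is therefore independent of that vector. Condition on the sample, the decoys and the run.

Let $E$ be the event that, for each of the $K$ calls, the gain of $\rho\xi$ is less than (11). On $E$, the run on the full class is identical to the run on the decoys.

Consider the law $Q$ under which the $\nu_i$ are independent with mean $\theta'=\rho/2-\alpha$. We have
$$\mathrm{gain}_w(\rho\xi)=-2\rho\alpha+2\rho\sum_iw_i(\nu_i-\theta').$$
The $s$ heaviest terms of the sum contribute at most $2\mu$. Apply Hoeffding's inequality to the others and take a union bound over the calls. With $Q$-probability at least $1/2$, every call satisfies
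$$\begin{aligned}
\mathrm{gain}_w(\rho\xi)&\le-2\rho\alpha+4\rho\mu+2\rho\sigma\sqrt{2\ln(2K)}\\
&\le-2\rho\alpha+\frac\mu{2\ln(2n)}+\frac{c_0^2s\sigma^2}2+\frac{4\rho^2\ln(2K)}{c_0^2s}.
\end{aligned}$$
The last term equals $\rho\alpha$, which exceeds $n^{-2}$. The right side is thus less than (11), and $Q(E)\ge1/2$.

For one $\nu_i$, the $\chi^2$-divergence of $Q$ from the true law is at most $16\alpha^2/3$. The Cauchy–Schwarz inequality gives
$$\Pr[E]\ge Q(E)^2\,\big(1+16\alpha^2/3\big)^{-n}\ge\sqrt\delta/4.$$

*Hiding it is costly.* The output of the run on the decoys is independent of $\xi$ off the sample. Its mean prediction thus has correlation $o(1)$ with the label, in probability, so its risk is at least $1/4-o(1)$. The risk of $\rho\xi$ is $1/4-\rho\alpha/2$.

Hence the excess risk is at least $\rho\alpha/4$ with probability at least $\sqrt\delta/5-o(1)$. This exceeds $\delta$ for large $N$, and so it does for some fixed realization of the class and of $\xi$. ∎

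In this range, attaining the rate $(d+L)/n$ of the enumerative procedures requires $e^{\Omega(\min\{d,L\})}$ calls.

## 6 Examples

Table 1 lists the order of the optimal worst-case expected excess risk for several losses with labels $\pm1$.

Table 1: Optimal rates, with $t=(\ln M)/n$, in the range $C\ln n\le\ln M\le n/2$. Constants may depend on the loss.

| Loss | Any learner | Two calls | Enumeration, $\mathbf V[\ell_{f^*}]=0$ | Reweighting, $\mathbf V[\ell_{f^*}]=0$ |
|---|---|---|---|---|
| Exponential, logistic, squared (bounded range) | $t$ | $t$ | $O(t)$ | $O(t)$ |
| $\phi_r$, for $r>2$ | $t^{r/(2r-2)}$ | $t^{r/(2r-2)}$ | $O(t)$ | $t^{r/(2r-2)}$ |
| Hinge | $\sqrt t$ | $\sqrt t$ | $O(t)$ | $\sqrt t$ |

The first row holds more generally for exp-concave losses. Suppose that $\mathcal A$ is convex and that $e^{-\gamma\ell(\cdot,y)}$ is concave for some $0<\gamma\le1$. If two losses differ by $\Delta$, the midpoint improves on their average by at least
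$$\gamma^{-1}\ln\cosh(\gamma\Delta/2)\ge\gamma\Delta^2/10.$$
So plain averaging is a $(\gamma/10,0)$-merge, and PairBag has no parameter to tune.

In the second row, $\phi_r(z)=(2-z+|z|^r/r)/4$. With $r'=r/(r-1)$, we have $h(0)-h(\theta)=|\theta|^{r'}/(4r')$. A perturbation $u$ shifts the mean label by some $x$ with $x^2\le\mathbf E_pu^2$. For $1\le r'\le2$,
$$\frac{|\theta+x|^{r'}+|\theta-x|^{r'}}2-|\theta|^{r'}\le|x|^{r'},$$
with equality at $\theta=0$. Hence $\omega(t)=t^{r'/2}/(4r')$ for $t\le1$. The same calculation for the hinge loss gives $\omega(t)=\sqrt t/2$. Every exponent between $1/2$ and $1$ therefore occurs.

For the enumeration column, choose the smallest training loss among the hypotheses whose loss is constant on the sample. Include the first example in the conditioning and take a union bound over $\mathcal F$. This shows that the chosen hypothesis departs from its constant training loss with expected probability $O(t)$, and that constant is at most $R(f^*)$.

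## 7 Conclusions

This paper examined what is lost when enumeration of a finite class is replaced by calls to an exact weighted risk minimizer. For bounded continuous losses, nothing is lost in the minimax rate: two calls attain it in expectation, and $O(1/\delta)$ calls attain it with probability $1-\delta$. The mechanism is that merging two hypotheses refunds the variance that made them overfit. Enumeration retains two advantages. It can exploit a small variance when the loss is flat, and it reaches high confidence without paying for it in calls.

Several questions remain. Apart from Theorem 3, the upper bounds assume an exact minimizer, which is stronger than the weak learner used by VadaBoost. We count calls but do not bound the cost of computing the merge of Lemma 4 for a general loss. It would also be useful to determine, for every loss, the best rate of a reweighting learner as a function of $\mathbf V[\ell_{f^*}]$.
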